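# Fault Detection under Arbitrary Inputs and Unknown Stationary Noise: Exact Limits, Method, and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitored system rarely supplies independent samples: its inputs follow a schedule, and its noise is correlated in unknown ways. For i.i.d. samples from an additive noise model with densities, Ramírez et al. proved that a fault is equivalent to input-residual dependence and can be detected with strong consistency. We remove the sampling assumption and determine exactly what remains detectable. First, for an arbitrary input record and arbitrary stationary noise, a given drift is detectable if and only if its values along the record are not the Fourier coefficients of a finite measure. No density, moment or mixing condition is needed. Second, for general classes of faults and finite-variance noise, we construct one scheme that is strongly consistent on every input record on which any scheme is consistent. We bound its detection time under both hypotheses and prove matching finite-sample lower bounds. Third, we characterize the stationary ergodic inputs under which every square-integrable drift can be detected. The i.i.d. guarantees follow as a special case, with the false-alarm bound $\exp(-m^{1/3})$ improved to $\exp(-m^{\kappa})$ for every $\kappa<1$.

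## 1. Introduction

Residual analysis detects faults by comparing the output of a system with the prediction of a nominal model $\eta$. In an additive noise model, the output is $Y=\tilde\eta(X)+N$. The residual is then $R=Y-\eta(X)=\Delta(X)+N$, where $\Delta=\tilde\eta-\eta$ is the *drift*.

Ramírez, Silva, Tamssaouet, Rojas and Orchard [1] gave this approach a distribution-free theory. They assume i.i.d. samples, joint densities, and zero-mean conditions that exclude nonzero constant drifts. Their Theorem 1 states that a drift is present exactly when $X$ and $R$ are dependent. Their Theorems 2–4 give a strongly consistent detector whose probability of a false alarm at or after time $m$ is at most $K\exp(-m^{1/3})$.

In operation, inputs may be deterministic, transient or oscillatory, and disturbances may oscillate at the same frequencies. Noise that is independent of the input can then imitate a drift forever. We identify exactly which drifts can be imitated. For example, a gain fault can be hidden when the input is a sinusoid. No fault can be hidden when the input is a square wave of irrational frequency.

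### 1.1. Contributions of this Work

- We extend the equivalence of [1, Theorem 1] to a single, arbitrary input record and arbitrary stationary noise (Theorem 1).
- We give a necessary and sufficient condition for strong consistency over a class of faults. One scheme attains it without a model of the input or of the noise (Theorem 2).
- We identify the quantity that governs finite-sample errors and prove upper and lower bounds in terms of it (Theorems 3 and 4).
- We recover the guarantees of [1] without densities or moments (Corollary 1). We also give the exact condition for unrestricted square-integrable drifts under stationary ergodic inputs (Theorem 5).

### 1.2. Related Works

Strongly consistent independence tests for i.i.d. data appear in [2, 3]. For time series, kernel tests rely on mixing conditions [4], while the shift test [5] controls its level under stationarity alone. Ryabko [6] and Yao [7] proved impossibility results for general ergodic pairs.

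The closest recent work is that of Yao and Zhou [8]. They construct a weakly consistent independence test for jointly ergodic processes that share no nontrivial eigenvalue. They also prove that no consistent test detects all dependent laws that share one. Their alternatives are more general than ours. For additive faults, however, we obtain strong consistency, drop all stationarity of the input, and decide detectability within the shared-eigenvalue regime. Least squares under stationary noise is studied in [9], and detection of sets of signals in known white Gaussian noise in [10].

Several of our ingredients are classical.

- For one signal and finite-variance noise, the dichotomy in Theorem 1 follows from the Cameron–Martin theorem [11] and the Bochner–Eberlein criterion [12]. Removing the moments takes a further argument, based on a logarithm of Wiener–Lévy type.
- Our dominated sequences come from the theory of harmonizable processes [13].
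- For a single scalar signal, our margin is the atomic norm of [14], and Theorem 4(ii) is a robust matched filter computation [15].
- Countable unions of closed hypotheses are used as in [16].
- Corollary 2 rests on a theorem of Helson [17].

### 1.3. Paper Outline

Sec. 2 fixes notation. Sec. 3 states the model and Theorem 1. Sec. 4 constructs the scheme, and Sec. 5 gives its guarantees. Sec. 6 discusses their scope, Sec. 7 treats finite-valued inputs, and Sec. 8 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Performance Metrics

A *scheme* is a sequence of rules $\phi_n$ that map the first $n$ observations to $0$ (healthy) or $1$ (alarm). Its *detection time* $\mathcal T$ is the supremum of the times at which it errs, with $\mathcal T=0$ if it never errs.

A scheme is *consistent* if its error probability tends to zero for each system under consideration. It is *strongly consistent* if $\mathcal T<\infty$ almost surely (a.s.) for each such system.

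### 2.2. Fourier–Stieltjes Sequences and Dominated Noise

Sequences are indexed by $t\ge1$ and take values in $\mathbb R^q$. We write $z_{1:n}$ for a prefix, viewed as a vector in $\mathbb R^{nq}$. For a finitely supported sequence $w$, put
$$\langle w,z\rangle=\sum_t w_t^{\top}z_t,\qquad \hat w(\theta)=\sum_t w_te^{it\theta},\qquad \theta\in\mathbb T=\mathbb R/2\pi\mathbb Z .$$

Let $G_\theta$ be the matrix with blocks $\cos((s-t)\theta)I_q$, so that $w^\top G_\theta w=|\hat w(\theta)|^2$. For a probability measure $\nu$ on $\mathbb T$, let $G_\nu=\int G_\theta\,d\nu$. This is the covariance of a stationary sequence, and it is the identity when $\nu$ is uniform. Matrix sizes follow from context.

**Definition 1.** A sequence $d$ is *Fourier–Stieltjes* (FS) if there is a finite $\mathbb C^q$-valued measure $\lambda$ on $\mathbb T$ such that $d_t=\int e^{it\theta}d\lambda(\theta)$ for all $t\ge1$.

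**Definition 2.** A finite or infinite random sequence $Z$ is *dominated at level $\sigma$* if there is a probability measure $\nu$ such that
$$\mathbb E\langle w,Z\rangle^2\le\sigma^2\,w^\top G_\nu w\quad\text{for all finitely supported }w .$$
It is *sub-Gaussian at level $\sigma$* if, for some $\nu$, $\mathbb Ee^{\langle w,Z\rangle}\le\exp(\sigma^2w^\top G_\nu w/2)$ for all such $w$.

"Stationary" means strictly stationary. "Wide-sense stationary" (WSS) means that the mean is constant and that $\mathbb E[N_sN_t^\top]$ is finite and depends only on $s-t$.

By Herglotz's theorem, WSS noise with $\mathbb E|N_1|^2=\sigma^2$ is dominated at level $\sigma$, with $\nu$ the normalized trace of its spectral measure. Centered uncorrelated noise with bounded, time-varying variance is also dominated.

**Lemma 1.** *A deterministic sequence is dominated if and only if it is FS. If it is generated by a measure $\lambda\ne0$, one can take $\nu$ proportional to the variation $|\lambda|$.*

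## 3. Problem Formalization

### 3.1. The Additive Noise Model on a Single Record

We observe inputs $x_t\in\mathbb R^p$ and residuals
$$R_t=d_t+N_t,\qquad d_t=\Delta(x_t).$$
The record $x=(x_t)$ is an arbitrary fixed sequence, and the law of $N$ is unknown. Random inputs that are independent of $N$ are covered by conditioning.

We call $d$ the *signal*. A healthy system has $d=0$. A constant signal can be absorbed into the noise and, as in [1], is not treated as a fault.

### 3.2. Fault Existence and Detectability

**Theorem 1.** *Let $d$ be any sequence.*

*(i) Suppose that $d$ is not FS. Then there is a scheme, depending only on $d$, that is consistent for testing $R=N$ against $R=d+N$ under every stationary noise $N$. It is strongly consistent whenever $\mathbb E\log(1+|N_1|)<\infty$. Moreover, the laws of $d+N$ and $N'$ are mutually singular for all stationary $N$ and $N'$.*

*(ii) Suppose that $d$ is FS. Then there is a centered stationary Gaussian noise $N$, of arbitrarily small variance, for which the laws of $d+N$ and $N$ are mutually absolutely continuous. Under this noise, every scheme with vanishing significance level has vanishing power.*

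The proof is in Appendix B. Corollary 1 below derives [1, Theorem 1] from this result.

### 3.3. Classes of Faults

In practice, the drift is known only to lie in some class.

**Definition 3.** A *fault class* is a family of compact, possibly empty sets $D_{j,n}\subset\mathbb R^{nq}$, for $j,n\ge1$, with two properties:

- $D_{j,n}$ is determined by $x_{1:n}$;
- $z\in D_{j,n+1}$ implies $z_{1:n}\in D_{j,n}$.

Its *pieces* are $\mathcal D_j=\{d: d_{1:n}\in D_{j,n}\text{ for all }n\}$, and its set of fault signals is $\mathcal F=\bigcup_j\mathcal D_j$. The class is *convex* if every $D_{j,n}$ is convex.

For example, index the pieces by an integer $M$, two times $s,s'$ and a coordinate $l$. Let $D_{j,n}$ consist of the vectors $(\Delta(x_t))_{t\le n}$ for which $|\Delta(0)|+\mathrm{Lip}(\Delta)\le M$ and, once $n\ge\max(s,s')$,
$$\Delta_l(x_s)-\Delta_l(x_{s'})\ge1/M .$$
By the Arzelà–Ascoli theorem, this is a convex class, and $\mathcal F$ consists of all nonconstant signals of Lipschitz drifts.

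The same construction covers any family of drifts that depends continuously on a parameter in $\mathbb R^k$, with $M$ bounding the norm of the parameter. Such a class need not be convex.

## 4. Margin-Driven Model Drift Detection

### 4.1. The Margin of a Set of Signals

For compact $D\subset\mathbb R^{nq}$, define the *margin*
$$\rho(D)=\min\{\sigma:\text{some }D\text{-valued random vector is dominated at level }\sigma\},$$
with $\rho(\emptyset)=\infty$. It measures the noise level needed to imitate a fault in $D$. Write $\rho_{j,n}=\rho(D_{j,n})$.

Our statistics are the seminorms $\|z\|_Q=(z^\top Qz)^{1/2}$, where $Q$ belongs to
$$\mathcal Q_n=\{Q\succeq0:\operatorname{tr}(QG_\theta)\le1\text{ for all }\theta\}.$$
Writing $Q=\sum_l w^l(w^l)^\top$ shows that $Q$ is a bank of filters whose total power gain is at most one at every frequency.

**Lemma 2.** *Let $D$ be compact and nonempty.*

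*(a) The minimum defining $\rho(D)$ is finite and attained, and*
$$\rho(D)=\max_{Q\in\mathcal Q_n}\ \min_{d\in D}\|d\|_Q .$$

*(b) If $D$ is convex, some deterministic $d\in D$ is dominated at level $\rho(D)$. There is also a filter $w$ with $\|\hat w\|_\infty\le1$ and $\min_{d\in D}\langle w,d\rangle\ge\rho(D)$.*

*(c) In a fault class, $\rho_{j,n}$ is nondecreasing in $n$. It is bounded if and only if some dominated random sequence takes its values in $\mathcal D_j$.*

### 4.2. The Decision Strategy

Fix $r>0$ and starting times $n_j\to\infty$, for instance $n_j=j$. Put $r_{j,k}=2^kjr$ for $k\ge0$. At time $n$, the scheme $\Psi$ treats each piece $j$ with $n\ge n_j$ and $jr<\rho_{j,n}<\infty$ as follows.

1. Find the $k$ for which $r_{j,k}<\rho_{j,n}\le2r_{j,k}$. Let $\tau\le n$ be the first time at which $\rho_{j,\tau}>r_{j,k}$.
2. Take a maximizer $Q_{j,k}\in\mathcal Q_\tau$ of Lemma 2(a) for $D_{j,\tau}$. It is chosen once for each pair $(j,k)$.
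3. Flag the piece if $\|R_{1:\tau}\|_{Q_{j,k}}>r_{j,k}/2$.

The scheme raises an alarm if some piece is flagged. Thus each piece is retested when its margin doubles, and the test times depend only on the inputs seen so far.

## 5. Performance Results

### 5.1. Strong Consistency

**Theorem 2.** *For every fault class and every input record, the following statements about testing $d=0$ against $d\in\mathcal F$ are equivalent.*

*(a) $\Psi$ is strongly consistent under every dominated noise.*

*(b) Some scheme, which may know the whole input record in advance, is consistent under every centered WSS noise.*

*(c) No dominated random sequence takes its values in $\mathcal F$.*

*For a convex class, they are also equivalent to each of the following.*

*(d) No signal in $\mathcal F$ is FS.*

*(e) Some scheme is consistent under every centered stationary Gaussian noise.*

The proof is in Appendix C.

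### 5.2. Detection Time for Healthy and Faulty Systems

**Theorem 3.** *Let the noise be dominated at level $\sigma>0$, and put $g(\rho)=22\sigma^2/\rho^2$, with $g(\infty)=0$. For every input record, $\Psi$ has the following properties.*

*(i) For a healthy system and every $n$,*
$$\mathbb P(\mathcal T\ge n)\le\sum_{j}g\big(\max\{\rho_{j,n},\,jr\}\big).$$

*(ii) If $d\in\mathcal D_j$, $n\ge n_j$ and $\rho_{j,n}>jr$, then $\mathbb P(\mathcal T\ge n)\le g(\rho_{j,n})$.*

*For noise that is sub-Gaussian at level $\sigma$, both bounds hold with $g(\rho)=2\exp(-\rho^2/(64\sigma^2))$.*

The proof is in Appendix D. In particular, the probability of ever raising a false alarm is at most $37\sigma^2/r^2$, even when condition (c) of Theorem 2 fails.

### 5.3. Power and Significance Level

Fix $n$, a compact set $D\subset\mathbb R^{nq}$ with margin $\rho\in(0,\infty)$, and a family of noises. For a rule of length $n$, let $\alpha$ be its worst false-alarm probability over the family. Let $\beta$ be its worst miss probability over the family and over $d\in D$.

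**Theorem 4.** *(i) For the centered WSS noises dominated at level $\sigma$,*
$$\min\Big\{\frac14,\frac{\sigma^2}{2\rho^2}\Big\}\le\inf(\alpha+\beta)\le\frac{8\sigma^2}{\rho^2},$$
*where the infimum is over all rules.*

*(ii) Let $D$ be convex. For the centered stationary Gaussian noises dominated at level $\sigma$,*
$$\inf(\alpha+\beta)=2\Phi\big(-\rho/(2\sigma)\big),$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix E. For a single piece, the dependence on the margin in Theorem 3 is therefore optimal up to a constant factor. In the convex Gaussian case, it is optimal up to a constant factor in the exponent.

### 5.4. Unrestricted Drifts under Random Inputs

Applying the scheme to indicator functions of the residual recovers the setting of [1].

**Corollary 1.** *Let $(X_t)$ and $(N_t)$ be independent i.i.d. sequences with arbitrary unknown laws, and let $\Delta$ be measurable.*

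*(i) $X_1$ and $R_1$ are independent if and only if $\Delta(X_1)$ is a.s. constant.*

*(ii) A fixed version of $\Psi$ is strongly consistent for testing whether $\Delta(X_1)$ is a.s. constant. When it is constant, for every $\kappa\in(0,1)$ and all $m\ge1$,*
$$\mathbb P(\mathcal T\ge m)\le C_\kappa\exp(-m^\kappa),$$
*where $C_\kappa$ depends only on $\kappa$.*

The proof is in Appendix F. The same bound holds for the significance level at time $m$, and the power tends to one.

Next let $(X_t)_{t\in\mathbb Z}$ be stationary and ergodic with known law. Let $\mu$ be its marginal and $T$ the shift. Let $\chi_1,\chi_2,\dots$ list its nonconstant eigenfunctions, one per eigenvalue, so that $\chi_j\circ T=e^{i\theta_j}\chi_j$ and $|\chi_j|=1$. The list may be finite or empty.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $\sigma>0$. The following are equivalent.*

*(a) No nonconstant real $\Delta\in L^2(\mu)$ satisfies $\Delta(X_0)=a_0+\sum_ja_j\chi_j$ a.s. with $\sum_j|a_j|<\infty$.*

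*(b) There is a scheme with two properties under every stationary noise that is independent of $X$ and has $\mathbb E|N_1|^2\le\sigma^2$:*

- *its probability of ever raising a false alarm is at most $\alpha$;*
- *every nonconstant square-integrable drift a.s. causes an alarm at all large times.*

*Under (a), the scheme can be chosen to be strongly consistent as well for all such systems in which $(X,N)$ is ergodic.*

The proof is in Appendix G.

## 6. Discussion of the Methodology and Results

- The scheme $\Psi$ does not use the level or the spectrum of the noise. It tolerates long memory, changing variance and resonance with the input.
- The Gaussian noise in Theorem 1(ii) need not be ergodic. Restricting attention to ergodic noises does not change the dichotomy, because consistency under every ergodic component implies consistency under their mixture.
- The scheme differs from the tree-based estimator of [1]. Our optimality claims are statistical, and we make no claim about computational cost.
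- Theorems 2–5 use second moments, whereas Theorem 1 and Corollary 1 do not. Theorem 5 also uses the law of the input. None of the results allows feedback from the noise to the input.

## 7. Study Case — Finite-Valued Inputs

For a system that switches among finitely many operating points, the criterion is elementary.

**Corollary 2.** *Suppose that $x$ takes finitely many values, and let the faults be all drifts that are nonconstant on these values. The statements of Theorem 2 hold if and only if $1\{x_t\in S\}$ is not eventually periodic for any nonempty proper subset $S$ of the values.*

The proof is in Appendix H. Three examples illustrate the results.

- **Sinusoid and square wave.** For $x_t=\cos(\theta t+\varphi)$, a gain fault $d_t=\delta x_t$ is FS and can be hidden. For $x_t=1\{\cos(\theta t+\varphi)\ge0\}$ with $\theta/\pi$ irrational, $\Psi$ detects every fault with strong consistency. With a uniform phase and white noise, these faults lie in the shared-eigenvalue regime that the positive result of [8] excludes.
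- **Unknown phase.** Enlarge the last class so that it contains every phase shift of the square wave. A uniformly random shift is stationary, so condition (c) of Theorem 2 fails. This is the phase-averaging obstruction used in [6, 8].
- **Rare excitation.** Let $x_t=1$ when $t$ is a power of two, and $x_t=0$ otherwise. Every fault is detected with strong consistency. Yet the empirical input-residual mutual information tends to zero, because the empirical entropy of the input does.

## 8. Summary and Future Perspectives

Stationary noise can hide exactly the Fourier–Stieltjes signals. For classes of faults under finite-variance noise, the margin determines both whether consistent detection is possible and how small the errors can be. One scheme succeeds whenever any scheme does.

Two questions remain open here: an analogue of Theorem 2 for stationary noise without second moments, and the corresponding boundary for systems in closed loop.

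## Appendix A. Appendix Outline

Appendices B–H prove the theorems and corollaries in the order in which they were stated. Appendix C uses Theorem 3, whose proof is independent of it. Appendix I proves Lemmas 1 and 2.

## Appendix B. Proof of Theorem 1 — Fault Existence and Detectability

**Part (i).** Some coordinate of $d$ is not FS, so we may take $q=1$. For every sufficiently small $u>0$, we construct a test on finitely many residuals whose two error probabilities are at most
$$16\,\mathbb E\min\{1,u^2N_1^2\}\tag{1}$$
under every stationary noise.

If $d$ is unbounded, choose $t$ with $|d_t|>2/u$ and raise an alarm when $|R_t|>1/u$. Either error requires $|N_t|>1/u$, so (1) holds.

Suppose now that $d$ is bounded and $u\sup_t|d_t|\le1$. Put $m_t=e^{iud_t}$. Products of sequences are taken entrywise.

*Step 1: two disjoint convex sets.* Let $\mathcal U$ be the set of sequences $a_t=1+\int e^{it\theta}d\lambda$, where $\lambda$ is a complex measure of total variation at most $1/2$. This set is convex. It is compact in $\mathbb C^{\mathbb N}$ by weak-* compactness of the ball of measures.

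For $a\in\mathcal U$, the principal logarithm $\log a_t$ is the FS sequence of the measure
$$\sum_{k\ge1}(-1)^{k+1}\lambda^{*k}/k,$$
whose total variation is at most $\log2$.

Suppose that $ma=b$ with $a,b\in\mathcal U$. Then $\log b_t-\log a_t-iud_t$ lies in $2\pi i\mathbb Z$ and has modulus at most $2\log 2+1<2\pi$. It therefore vanishes, and $d=(\log b-\log a)/(iu)$ is FS. This contradiction shows that $\mathcal U$ and $m\,\mathcal U$ are disjoint.

*Step 2: separation.* By the Hahn–Banach theorem, there is a finitely supported complex sequence $w\neq0$ with
$$\min_{a\in\mathcal U}\operatorname{Re}\sum_tw_tm_ta_t>\max_{b\in\mathcal U}\operatorname{Re}\sum_tw_tb_t .$$
Evaluating the two extrema gives
$$\operatorname{Re}\sum_tw_t(m_t-1)>\tfrac12\|\hat w\|_\infty+\tfrac12\|\widehat{wm}\|_\infty.\tag{2}$$

*Step 3: the test.* Raise an alarm when
$$\operatorname{Re}\sum_tw_t(e^{iuR_t}-1)>\tfrac12\|\hat w\|_\infty .$$
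The sequence $\xi_t=e^{iuN_t}-1$ is bounded and stationary. By Herglotz's theorem, every finitely supported complex $v$ satisfies $\mathbb E|\sum_t v_t\xi_t|^2\le\|\hat v\|_\infty^2\,\mathbb E|\xi_1|^2$. Hence, for $v\ne0$,
$$\mathbb P\Big(\Big|\sum_tv_t\xi_t\Big|\ge\tfrac12\|\hat v\|_\infty\Big)\le4\,\mathbb E|\xi_1|^2\le16\,\mathbb E\min\{1,u^2N_1^2\}.\tag{3}$$
A false alarm implies the event in (3) with $v=w$. Under the fault,
$$\sum_tw_t(e^{iuR_t}-1)=\sum_tw_t(m_t-1)+\sum_tw_tm_t\xi_t .$$
By (2), a miss therefore implies the event in (3) with $v=wm$. This proves (1).

*Step 4: the scheme.* Take the tests for $u=2^{-k}$, for all large $k$, and pad their lengths so that they increase strictly. At time $n$, use the last test of length at most $n$, and output $0$ if there is none.

The bound (1) tends to zero by dominated convergence, which gives consistency. Also,
$$\sum_{k\ge1}\min\{1,4^{-k}y^2\}\le\log_2(1+|y|)+2 .$$
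The Borel–Cantelli lemma thus gives strong consistency under the logarithmic moment condition.

Finally, given $N$ and $N'$, choose a subsequence of tests whose error probabilities are summable for both. The event that all but finitely many of these tests raise an alarm has probability one under $d+N$ and zero under $N'$.

**Part (ii).** We use the Cameron–Martin theorem [11, Sec. 2.4] in the following form. Let $N$ be a centered Gaussian sequence, and suppose that $\langle w,d\rangle^2\le C\,\mathbb E\langle w,N\rangle^2$ for some $C$ and all finitely supported $w$. Then the laws of $d+N$ and $N$ are mutually absolutely continuous.

By Lemma 1, this applies to the stationary Gaussian noise with covariance $\epsilon G_\nu$, for any $\epsilon>0$. Events whose probabilities tend to zero under one of the two laws then do so under the other. ∎

## Appendix C. Proof of Theorem 2 — Strong Consistency

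**(c) implies (a).** By Lemma 2(c), $\rho_{j,n}\to\infty$ for every $j$. The bound in Theorem 3(ii) therefore tends to zero. So does the bound in Theorem 3(i), by dominated convergence, since $\sum_jg(jr)<\infty$. Hence $\mathcal T<\infty$ a.s. in both cases.

**(a) implies (b).** Every WSS noise is dominated.

**(b) implies (c).** Suppose that $Z$ takes its values in $\mathcal F$ and that $\mathbb E[ZZ^\top]\preceq s^2G_\nu$ on every finite block. Let $Z'$ be a centered Gaussian sequence with covariance $s^2G_\nu-\mathbb E[ZZ^\top]$. By an independent choice, let $V$ equal $Z$, $-Z$ or $Z'$ with probabilities $\frac14,\frac14,\frac12$. Then $V$ is centered and has covariance $s^2G_\nu/2$.

Let $N^0$ be independent white Gaussian noise. Both $N^0$ and $V+N^0$ are centered WSS noises. A consistent scheme has $\mathbb P(\phi_n(d+N^0)=1)\to1$ for each $d\in\mathcal F$. Dominated convergence then gives
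$$\mathbb P(\phi_n(V+N^0)=1)\ge\tfrac14\,\mathbb P(\phi_n(Z+N^0)=1)\to\tfrac14 .$$
This contradicts consistency for the healthy system with noise $V+N^0$.

**Convex classes.** Statement (b) implies (e), and (e) implies (d) by Theorem 1(ii).

Suppose that (c) fails for some $Z$. Choose $j$ with $\mathbb P(Z\in\mathcal D_j)>0$. Conditioned on this event, $Z$ is still dominated, at a possibly larger level. Its conditional mean lies in $\mathcal D_j$ by convexity and is dominated by Jensen's inequality. By Lemma 1 it is FS, so (d) fails. ∎

## Appendix D. Proof of Theorem 3 — Detection Time

For $Q\in\mathcal Q_n$, domination gives $\mathbb E\|N_{1:n}\|_Q^2\le\sigma^2\operatorname{tr}(QG_\nu)\le\sigma^2$. Hence
$$\mathbb P(\|N_{1:n}\|_Q\ge s)\le\sigma^2/s^2.\tag{4}$$

In the sub-Gaussian case, let $\gamma$ be an independent standard Gaussian vector. Let $\ell_i$ be the eigenvalues of $A=Q^{1/2}G_\nu Q^{1/2}$. They are nonnegative and sum to at most one. Then
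$$\mathbb E\exp\frac{\|N_{1:n}\|_Q^2}{4\sigma^2}=\mathbb E\exp\frac{\langle Q^{1/2}\gamma,N_{1:n}\rangle}{\sqrt2\,\sigma}\le\mathbb E\exp\frac{\gamma^\top A\gamma}4=\prod_i\Big(1-\frac{\ell_i}2\Big)^{-1/2}\le\sqrt2 .$$
Therefore
$$\mathbb P(\|N_{1:n}\|_Q\ge s)\le\sqrt2\exp\big(-s^2/(4\sigma^2)\big).\tag{5}$$

For each pair $(j,k)$ used by the scheme, let
$$E_{j,k}=\{\|N_{1:\tau}\|_{Q_{j,k}}>r_{j,k}/2\}.$$
Outside $E_{j,k}$, this test does not flag a healthy system. It does flag every $d\in\mathcal D_j$, by the triangle inequality and because $\|d_{1:\tau}\|_{Q_{j,k}}>r_{j,k}$.

Put $b=\max\{\rho_{j,n},jr\}$. If $b=\infty$, piece $j$ is not used at or after time $n$. Otherwise, since the margin is nondecreasing, every test of piece $j$ used at or after time $n$ has $r_{j,k}\ge b/2$. By (4), the union of the corresponding events has probability at most
$$\sum_{k:\,r_{j,k}\ge b/2}\frac{4\sigma^2}{r_{j,k}^2}\le\frac{64\sigma^2}{3b^2}\le g(b).$$

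In the sub-Gaussian case, put $y=\exp(-b^2/(64\sigma^2))$. By (5), the same union has probability at most $\sqrt2(y+y^4+y^{16}+\cdots)$. This is at most $2y$ when $y\le1/2$, and the bound $2y$ is trivial otherwise.

Summing over $j$ proves (i). Under the hypotheses of (ii), piece $j$ is used at every time from $n$ on, so its bound alone proves (ii). ∎

## Appendix E. Proof of Theorem 4 — Power and Significance Level

**Part (i).** For the upper bound, take $Q$ from Lemma 2(a) and raise an alarm when $\|R_{1:n}\|_Q>\rho/2$. By (4), each error probability is at most $4\sigma^2/\rho^2$.

For the lower bound, take a $D$-valued $Z$ with $\mathbb E[ZZ^\top]\preceq\rho^2G_\nu$. Let $Z'$ be centered Gaussian with covariance $\rho^2G_\nu-\mathbb E[ZZ^\top]$, and put $\epsilon=\min\{1,2\sigma^2/\rho^2\}$. Let $V$ equal $Z$, $-Z$, $Z'$ or $0$ with probabilities $\epsilon/4$, $\epsilon/4$, $\epsilon/2$ and $1-\epsilon$. Then $V$ is centered with covariance $(\epsilon\rho^2/2)G_\nu$, and $\epsilon\rho^2/2\le\sigma^2$.

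The vector $V$ extends to an admissible noise. Indeed, the stationary Gaussian sequence with this covariance is a linear function of its first $n$ terms plus an independent remainder. Substituting $V$ for those terms preserves all first and second moments.

The zero noise is also admissible. Every rule $\phi$ therefore has
$$\alpha\ge\frac\epsilon4\,\mathbb P(\phi(Z)=1),\qquad \beta\ge\mathbb P(\phi(Z)=0).$$
Thus $\alpha+\beta\ge\epsilon/4$.

**Part (ii).** Take $w$ from Lemma 2(b) and raise an alarm when $\langle w,R\rangle>\rho/2$. The variable $\langle w,N\rangle$ is centered Gaussian with variance at most $\sigma^2$. Each error probability is therefore at most $\Phi(-\rho/(2\sigma))$.

Conversely, Lemma 2(b) gives $d\in D$ and $\nu$ with $dd^\top\preceq\rho^2G_\nu$. Hence $d=G_\nu^{1/2}v$ with $|v|\le\rho$. Under the noise with covariance $\sigma^2G_\nu$, the two hypotheses are the images of $\mathcal N(0,I)$ and $\mathcal N(v/\sigma,I)$ under one linear map. By the Neyman–Pearson lemma, the error probabilities sum to at least $2\Phi(-|v|/(2\sigma))\ge2\Phi(-\rho/(2\sigma))$. ∎

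## Appendix F. Proof of Corollary 1 — Independent Samples

For a Borel set $A$ and $t\le n$, put
$$w^{A,n}_t=\frac1n\Big(1_A(X_t)-\frac1n\sum_{s\le n}1_A(X_s)\Big).$$
There is an absolute constant $C$ such that, for $n\ge2$,
$$\mathbb E\|\hat w^{A,n}\|_\infty\le C\sqrt{(\log n)/n}.\tag{6}$$
Indeed,
$$\hat w^{A,n}(\theta)=\frac1n\sum_{t\le n}\big(1_A(X_t)-\mathbb P(X_1\in A)\big)\Big(e^{it\theta}-\frac1n\sum_{s\le n}e^{is\theta}\Big)$$
is a sum of independent centered terms of modulus at most $2/n$. Its derivative in $\theta$ is bounded by $n$. Hoeffding's inequality and a union bound over $n^2$ equally spaced frequencies give (6).

**Part (i).** A constant drift clearly gives independence. Conversely, suppose that $X_1$ and $R_1$ are independent. For almost every record, $d+N$ then has the law of the i.i.d. sequence $R$. By Theorem 1(i), $d$ is FS. In particular $d$ is bounded, so $\Delta(X_1)$ is essentially bounded.

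If $\lambda$ generates $d$, then $|\sum_tw^{A,n}_td_t|\le|\lambda|(\mathbb T)\,\|\hat w^{A,n}\|_\infty$. By (6), the right side tends to zero a.s. along a subsequence. The left side converges a.s. to $|\operatorname{Cov}(1_A(X_1),\Delta(X_1))|$. This covariance thus vanishes for every $A$, so $\Delta(X_1)$ is a.s. constant.

**Part (ii).** Consider the countable algebras generated by rational boxes in $\mathbb R^p$ and $\mathbb R^q$. List pairs $(A_j,B_j)$ from these algebras so that each pair occurs infinitely often.

Piece $j$ is applied to the scalar sequence $1_{B_j}(R_t)$ in place of $R_t$. It starts at $n_j=\lceil e^j\rceil$ and uses the convex sets
$$D_{j,n}=\{z\in[0,1]^n:\langle w^{A_j,l},z\rangle\ge1/j\ \text{ for }j\le l\le n\}.$$
These sets depend on finitely many binary functions of the inputs, so the scheme is measurable.

*Margins.* Fix $n\ge n_j$ and put $L=\sqrt{n/\log n}\,/(2Cj)$. Let $S$ be the supremum of $\langle w^{A_j,n},z\rangle$ over the deterministic $z\in[0,1]^n$ that are dominated at level $L$.

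By Lemma 2(b), $\rho_{j,n}\le L$ implies $S\ge1/j$. Since $S\le L\|\hat w^{A_j,n}\|_\infty$, (6) gives $\mathbb ES\le1/(2j)$. Changing one input changes $S$ by at most $1/n$. McDiarmid's inequality yields
$$\mathbb P(\rho_{j,n}\le L)\le\exp\big(-n/(2j^2)\big).\tag{7}$$
In particular, $\rho_{j,n}\to\infty$ a.s. for every $j$.

Now write $1_{B_j}(R_t)=f_j(X_t)+\xi_t$, where $f_j(x)=\mathbb P(\Delta(x)+N_1\in B_j)$. Given the inputs, the $\xi_t$ are independent and centered, and each has range of length at most one. By Hoeffding's lemma, $\xi$ is conditionally sub-Gaussian at level $1/2$.

*Faulty systems.* By part (i), some listed pair $(A,B)$ has $\operatorname{Cov}(1_A(X_1),1_B(R_1))\ne0$. After complementing $B$ if necessary, the covariance is positive. By the strong law of large numbers, there is a.s. an index $j$ for this pair such that $(f_j(X_t))_t\in\mathcal D_j$. The proof of Theorem 3(ii) involves only this piece. Applied conditionally on the inputs, it gives $\mathcal T<\infty$ a.s.

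*Healthy systems.* Here $f_j$ is a constant in $[0,1]$. The seminorm of this constant sequence is at most one, because $\mathbf 1^\top Q\mathbf 1=\operatorname{tr}(QG_0)\le1$. The threshold used at time $n$ is at least $\rho_{j,n}/4$. By (5) and (7), piece $j$ is flagged at time $n$ with probability at most
$$\exp\big(-n/(2j^2)\big)+\sqrt2\exp\big(-(L/4-1)_+^2\big).$$
Only pieces with $j\le\log n$ are in use. The probability of an alarm at time $n\ge3$ is thus at most $C'\exp(-cn/\log^3n)$, with absolute constants $C',c>0$. Summing over $n\ge m$ completes the proof. ∎

## Appendix G. Proof of Theorem 5 — Stationary Ergodic Inputs

**(b) implies (a).** Suppose that (a) fails for some $\Delta$, and place this drift in the first output coordinate. Its signal is generated by the measure $a_0\delta_0+\sum_ja_j\chi_j\delta_{\theta_j}$, whose variation does not depend on the record.

By Lemma 1 and the Cameron–Martin theorem, one stationary Gaussian noise with $\mathbb E|N_1|^2\le\sigma^2$ makes the healthy and faulty laws of $(X,R)$ mutually absolutely continuous. An alarm that occurs a.s. under the fault then occurs a.s. in the healthy system. This contradicts $\alpha<1$.

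**(a) implies (b).** Write $L^2_0$ for mean-zero square-integrable functions. By ergodicity, the eigenspaces are one-dimensional and the $\chi_j$ are orthonormal. Each $\bar\chi_j$ is a unimodular multiple of a listed eigenfunction. Taking real and imaginary parts shows that (a) also holds for complex $\Delta$.

*Step 1: test functions.* Consider the bounded linear map
$$W\mapsto\big(\mathbb E[W\mid X_0],\ (\mathbb E[W\chi_j])_j\big)$$
from the complex space $L_0^2$ of the input process to $L^2_0(\mu)\oplus c_0$. A functional that annihilates its range is a pair $(\Delta,a)\in L^2_0(\mu)\oplus\ell^1$ with $\Delta(X_0)+\sum_ja_j\chi_j=0$. Condition (a) gives $\Delta=0$, and then $a=0$. Hence the range is dense.

For each real $f\in L_0^2(\mu)$ and $\epsilon>0$, there is consequently a centered $W$ with
$$\|\mathbb E[W\mid X_0]-f(X_0)\|_2<\epsilon,\qquad\sup_j|\mathbb E[W\chi_j]|<\epsilon.\tag{8}$$
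Taking the real part preserves (8). By approximation in $L^2$, we may also take $W$ to be a bounded function of $X_{-m},\dots,X_m$ for some $m$. Put $W_t=W\circ T^t$.

*Step 2: their response to noise.* The atoms of the spectral measure $F$ of $(W_t)$ have masses $|\mathbb E[W\chi_j]|^2<\epsilon^2$. By compactness, all sufficiently short arcs have $F$-mass below $\epsilon^2$.

The kernel $K_H(\omega)=|H^{-1}\sum_{t\le H}e^{it\omega}|^2$ is at most one. It tends to zero uniformly outside each neighborhood of $0$. For some $H$, therefore,
$$\sup_\theta\,\mathbb E\Big|\frac1H\sum_{t\le H}W_te^{it\theta}\Big|^2=\sup_\theta\int K_H(\omega+\theta)\,dF(\omega)\le2\epsilon^2 .$$
Integrating against the trace of the spectral measure of the independent noise gives $\mathbb E|H^{-1}\sum_{t\le H}W_tN_t|^2\le2\epsilon^2\sigma^2$.

Successive block averages of length $H$ form a stationary sequence. The maximal ergodic inequality [18] states that $\mathbb P(\sup_b|b^{-1}\sum_{i\le b}U_i|>1)\le\mathbb E|U_1|$ for stationary $(U_i)$. Thus
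$$\mathbb P\Big(\sup_{b\ge1}\Big|\frac1{bH}\sum_{t=m+1}^{m+bH}W_tN_t\Big|>1\Big)\le2\epsilon\sigma.\tag{9}$$

*Step 3: the scheme.* Let $(f_k)$ list a countable dense subset of the real space $L^2_0(\mu)$, with each element repeated infinitely often. Apply Steps 1 and 2 to $f_k$ and $\epsilon_k=\alpha2^{-k}/(2\sigma)$, obtaining $W^k$, $m_k$ and $H_k$.

Let $S_{k,n}$ be the average in (9) with $R_t$ in place of $N_t$, using the largest $b$ with $2m_k+bH_k\le n$. Set $S_{k,n}=0$ if there is no such $b\ge1$. Raise an alarm at time $n$ if $|S_{k,n}|>1$ for some $k\le n$.

By (9), the probability of any false alarm is at most $\alpha$. By the Borel–Cantelli lemma, only finitely many of the events in (9) occur, a.s. If $(X,N)$ is ergodic, then under health each $S_{k,n}$ tends a.s. to $\mathbb E[W^k]\,\mathbb E[N_1]=0$. False alarms then stop.

For a nonconstant square-integrable $\Delta$, choose a listed $f$ with $|\mathbb E[f(X_0)\Delta(X_0)]|>3$. By (8), $|\mathbb E[W^k\Delta(X_0)]|>2$ for infinitely many $k$. Almost surely, the event in (9) fails for one of these $k$. For that $k$, the ergodic theorem applied to $W^k_t\Delta(X_t)$ gives $\liminf_n|S_{k,n}|>1$. ∎

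## Appendix H. Proof of Corollary 2 — Finite-Valued Inputs

Every function on a finite set has a Lipschitz extension. The faults therefore form the convex class of Sec. 3.3, and it suffices to examine condition (d) of Theorem 2.

An eventually periodic sequence is the sum of a periodic sequence and a finitely supported one. Both are FS. So (d) fails if one of the indicator sequences is eventually periodic.

Conversely, a scalar FS sequence $d$ with finitely many values is eventually periodic. This is Helson's theorem [17], and we recall the argument. Let $\lambda$ generate $d$, let $\lambda_s$ be its singular part, and let $\delta$ be the least gap between the values of $d$.

Szegő's theorem states that, for a finite measure singular with respect to Lebesgue measure, the constant $1$ lies in the closed $L^2$ span of $\{e^{-ik\theta}:k\ge1\}$. Hence there are $c_1,\dots,c_m$ with
$$\int\Big|1-\sum_{k\le m}c_ke^{-ik\theta}\Big|\,d|\lambda_s|<\delta/4 .$$
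The Riemann–Lebesgue lemma, applied to the absolutely continuous part of $\lambda$, then gives $|d_t-\sum_{k\le m}c_kd_{t-k}|<\delta/2$ for all large $t$. From then on, the preceding $m$ values determine $d_t$. There are finitely many blocks of $m$ values, so $d$ is eventually periodic.

If (d) fails, apply this to a nonconstant coordinate of an FS fault signal. Any nonempty level set of that coordinate of the drift is a set $S$ whose indicator sequence is eventually periodic. ∎

## Appendix I. Supporting Results — Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $\lambda\neq0$ generates $d$, put $\nu=|\lambda|/|\lambda|(\mathbb T)$. The Cauchy–Schwarz inequality gives
$$\langle w,d\rangle^2\le\Big(\int|\hat w|\,d|\lambda|\Big)^2\le|\lambda|(\mathbb T)^2\,w^\top G_\nu w .$$

Conversely, suppose that $d$ is dominated. Then $\hat w\mapsto\langle w,d\rangle$ is a well-defined bounded real-linear functional on a real subspace of $L^2(\nu;\mathbb C^q)$. The Riesz representation theorem gives $f\in L^2(\nu;\mathbb C^q)$ with $d_t=\operatorname{Re}\int e^{it\theta}f\,d\nu$. Complex conjugates of FS sequences are FS, so $d$ is FS. ∎

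**Proof of Lemma 2.** *(a)* The margin is finite because $dd^\top\preceq|d|^2I$. It is attained because the probability measures on $D$ and on $\mathbb T$ form weakly compact sets. Averaging over $\theta$ gives $\operatorname{tr}Q\le\max_\theta\operatorname{tr}(QG_\theta)$, so $\mathcal Q_n$ is compact.

If a $D$-valued $Z$ is dominated at level $\sigma$ and $Q\in\mathcal Q_n$, then $\min_{d\in D}\|d\|_Q^2\le\mathbb E\|Z\|_Q^2\le\sigma^2$. This proves one inequality.

For the other, let $0\le\sigma<\rho(D)$. As $Z$ and $\nu$ vary, the matrices $\mathbb E[ZZ^\top]-\sigma^2G_\nu$ form a compact convex set that is disjoint from the negative semidefinite cone. Strict separation gives a nonzero $Q\succeq0$ with
$$d^\top Qd>\sigma^2\operatorname{tr}(QG_\theta)\quad\text{for all }d\in D,\ \theta\in\mathbb T .$$
Normalize $Q$ so that $\max_\theta\operatorname{tr}(QG_\theta)=1$, and let $\sigma\uparrow\rho(D)$.

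*(b)* The mean of an optimal $Z$ lies in $D$. By Jensen's inequality it is dominated at the same level.

For the second claim we may assume that $\rho=\rho(D)>0$. Let $Q$ be optimal in (a), let $d^*$ minimize $\|\cdot\|_Q$ on $D$, and put $w=Qd^*/\rho$. The first-order condition at $d^*$ gives $\langle w,d\rangle\ge\rho$ on $D$. The Cauchy–Schwarz inequality gives $ww^\top\preceq Q$, so $|\hat w(\theta)|^2\le\operatorname{tr}(QG_\theta)\le1$.

*(c)* Prefixes of a dominated sequence are dominated at the same level. This proves monotonicity and one implication.

Conversely, suppose that $\rho_{j,n}\le s$ for all $n$. Choose $D_{j,n}$-valued vectors $Z^n$ that are dominated at level $s$, with measures $\nu_n$, and extend them by zeros. For each $t$, the entries $Z^n_t$ are bounded uniformly in $n$, because $D_{j,t}$ is compact.

Along a subsequence, $Z^n$ converges in law to some $Z$ in the product topology, and $\nu_n$ converges weakly to some $\nu$. Each $D_{j,t}$ is closed, so $Z\in\mathcal D_j$ a.s. For each finitely supported $w$, the inequality $\mathbb E\langle w,Z^n\rangle^2\le s^2w^\top G_{\nu_n}w$ holds for large $n$ and passes to the limit. Hence $Z$ is dominated. ∎
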